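# Recovering Missing Edges through Depth with Causal Normalizing Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal normalizing flows for time-series mask each layer with a causal graph. Once layers are stacked, a variable can depend on ancestors that are not its parents in the mask. We ask whether these shortcuts can replace true edges that the mask omits, and at what depth. For the likelihood the answer is exact: $L$ layers are as expressive as a Bayesian network on the $L$-th power of the mask. For interventional distributions that must be accurate at every history, the answer depends on which variables are treated. With the number of variables fixed, the required depth is $\Theta(1+n)$. Here $n$ counts the omitted lagged parents that can enter the present time slice only where the intervention has removed all noise. In a two-variable model with $\tau$ lags, two layers suffice for the likelihood and boundedly many for forecasting, while interventions need $\Theta(\tau)$. The upper bound rests on an exact Kolmogorov-type superposition theorem for masked monotone layers.

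## 1 INTRODUCTION

Causal normalizing flows represent a structural causal model by a triangular map whose layers are masked with a causal graph [Javaloy et al., 2023]. The TSCNF model of Yeom et al. [2026] extends them to time-series in order to estimate interventional distributions given an individual's history. Its graph is an input, and may be incomplete.

Stacking masked layers creates shortcuts from ancestors to descendants. Javaloy et al. [2023] and Zhou et al. [2025] design their models to suppress them. Yeom et al. [2026] keep them, and show that redundant edges leave the causal estimand unchanged (their Prop. 2). They also find that deleting true edges from the mask is sometimes costly and sometimes almost free (their Table 14).

This suggests a question: *can shortcuts replace missing edges, and how many layers does that take?* Earlier analyses count hops to determine which inputs can influence which outputs. This gives only a necessary condition. A flow has no hidden channels, so whatever passes through a variable must share one real number with that variable's own value, and must do so monotonically.

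**Contributions** 1) We determine the best population likelihood for every mask and depth, and the causal estimand to which it leads. 2) For every mask and treatment set, we determine the depth needed for uniformly accurate history-adjusted queries, up to a factor polynomial in the number of variables and independent of the window size. 3) We show that every missing edge whose endpoints are joined by a directed path can be recovered exactly on compact sets, at a depth of optimal order in the number of omitted lags.

## 2 PRELIMINARIES

We write $\mathbf x=(x^1,\dots,x^d)$ for the present slice and $\mathbf h\in\mathbb R^{\tau d}$ for the preceding $\tau$ slices. Capitals denote random variables. The standard normal density and distribution function are $\varphi$ and $\Phi$.

**Window graphs** A window graph has *present* vertices $1,\dots,d$ and one *lagged* vertex for each coordinate of $\mathbf h$. Every edge ends at a present vertex, and edges between present vertices increase the index. The power $\mathcal G^L$ has an edge $u\to j$ whenever $\mathcal G$ has a directed path from $u$ to $j$ with between $1$ and $L$ edges. The transitive closure is $\mathcal G^\infty$.

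**Masked flows** A *gate* is a continuous function $g(w;\mathbf y)$ that is an increasing bijection of $\mathbb R$ in $w$. It is *regular* if $\partial_wg$ is continuous and positive, and *smooth* if it is also $C^\infty$.

A *layer* with mask $\mathcal G$ acts on $d$ registers, which initially hold $\mathbf x$. It applies a gate to all registers simultaneously. The gate for register $j$ is conditioned on the current values of $\mathrm{Pa}_{\mathcal G}(j)$, and the history is never modified. A *stack* $T(\mathbf x;\mathbf h)$ of depth $L$ is a composition of $L$ layers, and is smooth if its gates are. This is the abductive architecture of Javaloy et al. [2023] with the feature-wise conditioning of TSCNF. Gates affine in $w$ give masked autoregressive flows [Papamakarios et al., 2017].

**Interventions** Let $I\subsetneq\{1,\dots,d\}$ be a treatment set. To sample under $do(\mathbf X^I=\mathbf a)$, draw a standard normal $\mathbf Z$, fix $\mathbf x^I=\mathbf a$, and solve $T^j=Z^j$ in increasing order of $j\notin I$. Call the resulting law $Q^T_I(\cdot\mid\mathbf h,\mathbf a)$. For smooth $T$ its density is

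$$\prod_{j\notin I}q_T^j,\qquad q_T^j=\varphi(T^j)\,\partial T^j/\partial x^j. \tag{1}$$

## 3 PROBLEM SETUP

**Assumptions** A structural causal model (SCM) with window graph $\mathcal G^*$ is given by
$$Z^j=\Psi^j\big(X^j;\mathrm{Pa}_{\mathcal G^*}(j)\big),$$
where the $\Psi^j$ are smooth gates that do not change over time, and $\mathbf Z$ is standard normal and independent of the past. A mechanism may ignore some of its parents. The true interventional laws are $P_I(\cdot\mid\mathbf h,\mathbf a)$. The mask $\mathcal G$ need not contain $\mathcal G^*$.

In Sec. 4.1 we also assume that the training pair $(\mathbf H,\mathbf X)$ has a positive density, that $\mathbb E|\mathbf X|^2<\infty$, and that $\mathbb E|\log p(\mathbf X\mid\mathbf H)|<\infty$.

**Target quantities** Maximum likelihood minimizes the risk
$$\mathcal R(T)=\mathbb E\,\mathrm{KL}\big(P_\varnothing(\cdot\mid\mathbf H)\,\|\,Q^T_\varnothing(\cdot\mid\mathbf H)\big).$$
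This averages over histories. A history-adjusted query concerns one particular history, which motivates a second criterion.

**Definition 1** (Query depth)**.** *$L_I$ is the least $L$ with the following property. For every SCM with graph $\mathcal G^*$, compact set $K$ and $\varepsilon>0$, some smooth stack $T$ with mask $\mathcal G$ and depth $L$ satisfies*
$$\sup_{(\mathbf h,\mathbf a)\in K}\mathrm{TV}\big(P_I(\cdot\mid\mathbf h,\mathbf a),\,Q_I^T(\cdot\mid\mathbf h,\mathbf a)\big)\le\varepsilon .$$

## 4 RECOVERING MISSING EDGES

### 4.1 DEPTH FOR THE LIKELIHOOD

Let $\mathbf S_j$ be the vector of variables in $\mathrm{Pa}_{\mathcal G^L}(j)$, and let MI denote mutual information. The following theorem is proved in Appendix B.1.

**Theorem 1** (Depth acts as a graph power)**.** *Over smooth stacks with mask $\mathcal G$ and depth $L$,*
$$\inf_T\mathcal R(T)=\sum_{j=1}^d \mathrm{MI}\big(X^j;\mathbf H,\mathbf X^{<j}\mid \mathbf S_j\big).$$
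*The infimum is zero if and only if every edge on which a mechanism actually depends belongs to $\mathcal G^L$. If each $X^j$ is Gaussian given $\mathbf S_j$, affine gates give the same infimum.*

**Proof Sketch** Each register adds a large multiple of an integer that records coarse values of its ancestors. Its children can read both this integer and the original value, so the record advances one edge per layer. The last layer removes the integer and applies the desired mechanism. Decoding fails on a small set, whose contribution to the log-loss can be made to vanish.

For its causal estimand, a stack therefore behaves as if it had been given the graph $\mathcal G^L$.

**Corollary 1** (Limiting estimand)**.** *Let $\mathcal R(T_k)$ tend to the infimum. Draw an initial history and a finite treatment sequence from any law with a density. The rollout of $T_k$ converges, in expected total variation, to the rollout of the kernels $p(x^j\mid\mathbf S_j)$.*

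For $\tau=0$, Thm. 1 says that a mask is universal at depth $L$ exactly when $\mathcal G^L$ is complete. Such graphs are the transitive-closure spanners of a path. The sparsest have $\Theta(d\log d)$, $\Theta(d\log\log d)$ and $\Theta(d\log^*d)$ edges for $L=2,3,4$ [Alon and Schieber, 1987, Raskhodnikova, 2010].

### 4.2 DEPTH FOR INTERVENTIONAL QUERIES

Call a present vertex *pinned* if it and all its present $\mathcal G$-ancestors lie in $I$. Let $D$ be the set of pinned vertices. Under the intervention, their registers contain no noise.

For $j\notin I$, let $U_j$ consist of the lagged vertices $u\in\mathrm{Pa}_{\mathcal G^*}(j)$ such that every $\mathcal G$-path from $u$ to $j$ has a pinned second vertex. Put $n_I=\max_{j\notin I}|U_j|$. The next theorem is proved in Appendix B.3.

**Theorem 2** (Query depth)**.** *Suppose $\mathcal G^*\subseteq\mathcal G^\infty$. With an absolute constant $C$ and the convention $0/0=0$,*
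$$1+\frac{n_I}{|D|}\ \le\ L_I\ \le\ C\,d^3(d+n_I).$$
*If $(L-1)|D|<n_I$, then for each $\varepsilon>0$ there is an SCM on which every stack of depth $L$, smooth or not, fails as follows. For every treatment value, its total variation error is at least $1/2-\varepsilon$ at some history in the unit ball.*

For fixed $d$, this gives $L_I=\Theta(1+n_I)$ uniformly over masks and window sizes. Since $n_\varnothing=0$, the depth needed for observational forecasts is bounded independently of $\tau$.

**Proof Sketch** The lags in $U_j$ reach $j$ through only $(L-1)|D|$ deterministic numbers. If these are too few, the Borsuk–Ulam theorem gives two distant histories that the model cannot distinguish at $j$.

Every other lag enters at a vertex with access to noise. That vertex uses the noise to round all its lagged parents to one random integer, with small failure probability at *every* history. Only the lags in $U_j$ must then be transmitted individually, which the construction behind Thm. 3 does.

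### 4.3 DEPTH FOR EXACT RECOVERY

Let $n$ be the largest number of lagged parents that a single vertex has in $\mathcal G^*$ but not in $\mathcal G$. The last theorem is proved in Appendices B.2 and B.4.

**Theorem 3** (Exact recovery)**.** *Suppose $d\ge2$ and $\mathcal G^*\subseteq\mathcal G^\infty$. For every SCM and every compact set of pairs $(\mathbf h,\mathbf x)$, some stack of continuous gates with mask $\mathcal G$ and depth at most $Cd^3(d+n)$ equals $(\Psi^1,\dots,\Psi^d)$ on that set. No depth below $1+n/(d-1)$ has this property.*

**Proof Sketch** The ancestors of $j$ can show it one sum of univariate functions at a time. We must therefore write $\Psi^j$ as a *composition* of monotone maps, each conditioned on one such sum. These maps do not commute, so Kolmogorov's additive theorem does not apply directly.

We conjugate $\Psi^j$ to a translation and split the translation using a signed partition of unity. This gives arbitrary accuracy with a fixed number of factors. An iteration then removes the remaining error, because the residual shrinks faster than its second derivative grows.

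### 4.4 THEORETICAL DISCUSSION

These results concern expressive power. The constructions use steep conditioners, and we make no claim that training finds them. The upper bounds in Thms. 2 and 3 use general monotone gates that read lagged parents directly, and are not proved for affine gates. The lower bounds hold for all gates and all continuous feature-wise history encoders. The constant $C$ is large, and the optimal dependence on $d$ remains open.

## 5 WORKED EXAMPLES

**One model, three depths** Consider
$$A_t=\frac1\tau\sum_{i=1}^\tau\tanh A_{t-i}+Z_t^1,\qquad Y_t=A_t+\sum_{i=1}^\tau\tanh A_{t-i}\,\tanh Y_{t-i}+Z_t^2 .$$
Let the mask contain each variable's own lags and $A_t\to Y_t$. It omits the direct effects of past treatments on $Y_t$.

| Goal | Least depth |
|---|---|
| Risk tending to zero | $2$, even with affine gates |
| Forecasts accurate at every history | $O(1)$ |
| $do(A_t=a)$ accurate at every history | $\Theta(\tau)$, and at least $\tau+1$ |

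The lower bound holds for this particular SCM. If $L\le\tau$, the argument of Appendix B.3 gives past treatments $\pm\mathbf s$ with $|\mathbf s|_\infty=1$ that produce the same model law of $Y_t$, whatever the past outcomes are. Set the past outcomes to $\mathbf s$. The true means then differ by at least $2\tanh^2 1$. One of the two errors is therefore at least $\Phi(\tanh^21)-1/2>0.2$ in total variation, however good the likelihood is.

**The TSCNF benchmark** The linear model in Table 14 of Yeom et al. [2026] has 21 edges. There are six lagged edges into each of $X_t,A_t,Y_t$, together with $X_t\to A_t$, $A_t\to Y_t$ and $X_t\to Y_t$. Assume all coefficients are nonzero.

Keep only the six edges into $X_t$ and the path $X_t\to A_t\to Y_t$. By Thm. 1, deleting the other 13 edges costs nothing at depth three or more, whereas deleting any of these eight is costly at every depth. That paper does not report which edges were deleted, so we have not tested this against its numbers. For the analogous mask with $\tau$ lags, Thm. 2 gives bounded query depth for $do(A_t)$ and depth $\Theta(\tau)$ for $do(X_t,A_t)$.

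## 6 CONCLUSION

Shortcuts can replace exactly those missing edges that lie in the transitive closure of the mask. For the likelihood, the required depth is the length of the detour. For history-adjusted interventions it also depends on how many omitted lags must pass through noise-free variables. A stack can thus have nearly optimal likelihood while being too shallow for the queries it was trained to answer.

# Supplementary Material

## A APPENDIX FOR PRELIMINARIES

### A.1 EXTENDED RELATED WORKS

**Stacking and graph structure** Wehenkel and Louppe [2020] observe that stacking relaxes a flow's independence assumptions. Sánchez-Martín et al. [2021] and Javaloy et al. [2023] derive depth conditions by counting hops, which is the argument for the lower bound in Thm. 1. The matching upper bound is our contribution. Chen et al. [2023] fix the variable order across layers in order to preserve the mask. By Thm. 1, for $L\ge2$ this succeeds exactly when the mask is transitively closed. Loukas [2020] proves universality of deep message-passing networks, whose states may be wide and need not be updated invertibly.

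**Universality of flows** Teshima et al. [2020] and Lyu et al. [2022] approximate diffeomorphisms by coupling flows, in which information can move in both directions between coordinates. Koehler et al. [2021] obtain constant depth by storing several quantized values at different scales of one number. The encoding in Thm. 1 is a version of that idea.

**Borrowed tools** Lemma 1 is the compute–uncompute device of Bennett [1973]. Lemma 2 and the correction of a residual on shifted cells are due to Kolmogorov [1957], and the category proof follows Kahane [1975]. Lemma 3 and Prop. 1 carry this scheme from sums to compositions. Borsuk–Ulam lower bounds are standard in approximation theory [DeVore et al., 1989], and rounding with auxiliary noise is dithering [Gray and Stockham, 1993].

## B APPENDIX FOR THEORETICAL RESULTS

### B.1 PROOF OF THM. 1

Write $\mathsf h$ for differential entropy. The second moment bounds each conditional entropy of $X^j$ from above. The terms $\mathsf h(X^j\mid\mathbf H,\mathbf X^{<j})$ have a finite sum, so each is finite. The same then holds under any coarser conditioning.

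*Lower bound.* By induction on layers, $T^j$ depends only on $x^j$ and $\mathbf S_j$. Hence $q_T^j$ is a conditional density given $\mathbf S_j$, and
$$\mathcal R(T)=\sum_j\mathrm{MI}(X^j;\mathbf H,\mathbf X^{<j}\mid\mathbf S_j)+\sum_j\mathbb E\,\mathrm{KL}\big(p(\cdot\mid\mathbf S_j)\,\|\,q^j_T(\cdot\mid\mathbf S_j)\big).\tag{2}$$
It remains to bring $\mathbb E[-\log q_T^j]$ arbitrarily close to $\mathsf h(X^j\mid\mathbf S_j)$, for all $j$ at once.

*Step 1: finitely many mechanisms.* We use two standard facts [Gray, 2011]. Mutual information is the limit of its values on refining finite partitions that generate the Borel sets. Also,
$$\mathrm{KL}(f\|\varphi)=\sup_u\Big\{\int uf-\log\int e^u\varphi\Big\},$$
where $u$ ranges over bounded functions or, by bounded convergence, over $C_c^\infty$.

Fix $\varepsilon>0$. Partition $\mathbb R$ into finitely many intervals so that the vector $[\mathbf S_j]$ of interval indices satisfies $\mathsf h(X^j\mid[\mathbf S_j])\le\mathsf h(X^j\mid\mathbf S_j)+\varepsilon$ for all $j$. Let $f$ be the density of $X^j$ given $[\mathbf S_j]=c$. The variational formula gives $q\propto e^u\varphi$ with $u\in C_c^\infty$ and $\mathrm{KL}(f\|q)\le\varepsilon$.

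Put $\Gamma_{j,c}(w)=\Phi^{-1}(\int_{-\infty}^wq)$. The ratio $q/\varphi$ lies between positive constants, and $\Gamma_{j,c}'=q/\varphi(\Gamma_{j,c})\ge q$. Comparing Gaussian tails therefore gives, for some $C_1$,
$$|\Gamma_{j,c}(w)|\le C_1(1+|w|),\qquad \log\Gamma'_{j,c}(w)\ge-C_1(1+w^2).\tag{3}$$
The ideal map $z^j=\Gamma_{j,[\mathbf S_j]}(x^j)$ has expected log-loss at most $\mathsf h(X^j\mid\mathbf S_j)+2\varepsilon$.

*Step 2: the layers.* Write $\mathrm{Pa}_\ell(j)=\mathrm{Pa}_{\mathcal G^\ell}(j)$ and $\mathrm{Pa}_0(j)=\varnothing$. Number the index vectors of $\mathrm{Pa}_\ell(j)$ by distinct integers $k^j_\ell\in[0,k_{\max}]$, with $k_0^j=0$. Fix $M>0$, and shrink each interval to a closed subinterval of its interior. Call an input *clean* if all its coordinates lie in shrunken intervals and $|\mathbf x|_\infty\le M/3$.

We arrange that, on clean inputs, register $j$ holds $x^j+Mk_\ell^j$ after $\ell<L$ layers. Suppose this holds for $\ell-1$, and let $c$ be an index vector of $\mathrm{Pa}_\ell(j)$. On clean inputs with index $c$, the values read by gate $j$ lie in a closed product set $B_c$. A lagged parent contributes its shrunken interval. A present parent $i$ contributes its shrunken interval intersected with $[-M/3,M/3]$ and translated by $Mk^i_{\ell-1}$.

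The sets $B_c$ are disjoint, because $\mathrm{Pa}_\ell(j)$ is the union of $\mathrm{Pa}_1(j)$ and the sets $\mathrm{Pa}_{\ell-1}(i)$ over present parents $i$. Choose a smooth partition of unity with $\lambda_c=1$ on $B_c$, and use the gate
$$w+M\sum_c\lambda_c\,\big(k^j_\ell(c)-k^j_{\ell-1}(c)\big)\quad(\ell<L),\qquad \sum_c\lambda_c\,\Gamma_{j,c}\big(w-Mk^j_{L-1}(c)\big)\quad(\ell=L).$$
These are smooth gates. On clean inputs they maintain the invariant and produce the ideal density.

*Step 3: the other inputs.* On every input, $T^j$ and $\partial T^j/\partial x^j$ are convex combinations of values of $\Gamma_{j,c}$ and $\Gamma'_{j,c}$ at points within $Lk_{\max}M$ of $x^j$. By (3), the expected log-loss exceeds the ideal one by at most
$$C_2\,\mathbb E\big[(1+|\mathbf X|^2+M^2)\,\mathbf 1\{\text{not clean}\}\big],$$
where $C_2$ depends neither on $M$ nor on the shrinking. On $\{|\mathbf X|_\infty>M/3\}$ we have $M^2\le9|\mathbf X|^2$, so this part vanishes as $M\to\infty$. For fixed $M$, the rest vanishes as the shrunken intervals exhaust the interiors of the original ones. This proves the formula.

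*Remaining claims.* The $j$-th mutual information vanishes exactly when the conditional distribution function $\Phi(\Psi^j)$ is almost everywhere a function of $(x^j,\mathbf S_j)$. By positivity and continuity, this means that $\Psi^j$ depends on nothing else.

In the Gaussian case, let $\Gamma_{j,c}$ standardize $X^j$ given $[\mathbf S_j]=c$. Then (3) holds and all gates are affine. The ideal loss is $\frac12\mathbb E\log(2\pi e\operatorname{Var}(X^j\mid[\mathbf S_j]))$. By martingale convergence, these variances tend to $\operatorname{Var}(X^j\mid\mathbf S_j)$ in $L^1$ under refinement. The upper limit of the loss is thus at most $\frac12\mathbb E\log(2\pi e(\operatorname{Var}(X^j\mid\mathbf S_j)+\gamma))$ for every $\gamma>0$. This decreases to $\mathsf h(X^j\mid\mathbf S_j)$ as $\gamma\downarrow0$. □

*Proof of Cor. 1.* By (2) and Pinsker's inequality, the total variation between the two $j$-th kernels tends to zero in probability under the training law. That law has a positive density, so the same holds under any law with a density. Couple the rollouts maximally, one variable at a time. Their expected distance is at most the sum of the expected kernel distances along the limiting rollout, whose states have densities. Bounded convergence completes the proof. □

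### B.2 SIMULATING ONE GATE

**Proposition 1.** *Let $\Psi$ be a smooth gate for register $j$. Suppose it reads only present $\mathcal G$-ancestors of $j$, lagged $\mathcal G$-parents of $j$, and $n$ other lagged $\mathcal G$-ancestors. Let $K$ be a compact set of inputs.*

*(i) Some stack of depth $O(d^2(d+n))$ changes only register $j$ and agrees with $\Psi$ on $K$.*

*(ii) Smooth stacks of that depth, changing only register $j$, approximate $\Psi$ and $\partial_w\Psi$ uniformly on $K$.*

Let $\mathcal A$ be the set of present $\mathcal G$-ancestors of $j$. If it is empty, one layer suffices. Otherwise, assign each of the $n$ other lags to a child of it in $\mathcal A$. Let $\xi\in\mathbb R^m$, with $m=|\mathcal A|+n$, collect $\mathbf x^{\mathcal A}$ and these lags. Let $\mathbf b$ collect the lagged $\mathcal G$-parents of $j$.

A *signal* is a function
$$F=\sum_{v\in\mathcal A}\big(\psi_v(x^v)+\beta_v\big),$$
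where $\psi_v$ is an increasing homeomorphism of $\mathbb R$ and $\beta_v$ is a continuous function of the lags assigned to $v$. A *move* replaces $x^j$ by $g(x^j;F,\mathbf b)$ for a regular gate $g$, and changes nothing else.

**Lemma 1** (Routing)**.** *A move is a stack of depth at most $d$. The stack is smooth if $g$ and the $\psi_v$ are smooth gates and the $\beta_v$ are $C^\infty$.*

*Proof of Lem. 1.* Choose for each $v\in\mathcal A$ a child $v^+\in\mathcal A\cup\{j\}$. These edges form a tree directed toward $j$. In increasing order of $v$, use one layer to set
$$r^v=\psi_v(x^v)+\beta_v+\sum_{u^+=v}r^u .$$
Now $F=\sum_{v^+=j}r^v$. In one more layer, $j$ applies $g$, while each $v$ restores its value as $\psi_v^{-1}(r^v-\beta_v-\sum_{u^+=v}r^u)$. □

Fix a cube $Q=[-R,R]^m$ and $N\ge2$ colors $c=0,\dots,N-1$. At mesh $\delta$, the *$c$-gaps* are the intervals $\delta\cdot(N\ell+c-\frac13,\,N\ell+c+\frac13)$ for $\ell\in\mathbb Z$. The *$c$-cells* are the components of the set of points of $Q$ with no coordinate in a $c$-gap. They are closed boxes with sides at most $N\delta$. Gaps of different colors have disjoint closures, so each point lies in a $c$-cell for all but at most $m$ colors.

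**Lemma 2** (Separation of cells; Kolmogorov 1957)**.** *There are sums $F_c(\xi)=\sum_i\psi_{c,i}(\xi_i)$ of increasing homeomorphisms of $\mathbb R$ with the following property. For arbitrarily small $\delta$, every $F_c$ maps distinct $c$-cells to disjoint intervals.*

*Proof of Lem. 2.* Consider the complete metric space of tuples $(\psi_{c,i})$ of continuous nondecreasing functions on $[-R,R]$. The tuples that work for some $\delta<1/k$ form an open set. This set is dense: for small $\delta$, approximate each $\psi_{c,i}$ by a nondecreasing function that is constant between $c$-gaps, with all the constants linearly independent over $\mathbb Q$. Strictly increasing tuples form a dense $G_\delta$. Apply Baire's theorem and extend affinely to $\mathbb R$. □

At such a mesh, choose a point $\xi_\sigma$ in each $c$-cell $\sigma$. Choose also a continuous partition of unity on $\mathbb R$ with $\lambda_\sigma=1$ on $F_c(\sigma)$. Define
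$$(\mathcal E_cf)(w;t,\mathbf b)=\sum_\sigma\lambda_\sigma(t)f(w;\xi_\sigma,\mathbf b).$$
This is a convex combination. It equals $f(w;\xi_\sigma,\mathbf b)$ when $t=F_c(\xi)$ and $\xi\in\sigma$.

**Lemma 3** (Exact factorization near the identity)**.** *Let $B$ be a compact box. Let $e(w;\xi,\mathbf b)$ be defined on $\mathbb R\times Q\times B$, with a fixed period in $w$, and with $e,\partial_we,\partial_w^2e$ continuous. Suppose $\sup|e|\cdot\sup|\partial_w^2e|\le10^{-12}$. For $N=4000m$, there are regular gates $g_c$ such that on $Q\times B$*
$$\mathrm{id}+e(\cdot;\xi,\mathbf b)=g_{N-1}(\cdot;F_{N-1}(\xi),\mathbf b)\circ\dots\circ g_0(\cdot;F_0(\xi),\mathbf b).$$

*Proof of Lem. 3.* Put $\eta=10^{-6}$ and $\theta=10^{-3}$. Primes denote $\partial_w$, and $\|\cdot\|$ is the supremum norm. After conjugating by a dilation of $w$, we may assume $\|e\|,\|e''\|\le\eta$. We use Landau's inequality $\|f'\|\le2(\|f\|\,\|f''\|)^{1/2}$.

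For a tuple $f=(f_c(w;t,\mathbf b))_c$ with the same period and regularity as $e$, set $|f|_i=\sum_c\|\partial_w^if_c\|$. Define
$$W_0=w,\qquad W_{c+1}=W_c+f_c(W_c;F_c(\xi),\mathbf b),\qquad r=w+e-W_N .$$
Starting from $f=0$, we construct at stage $k$ a tuple with
$$\|r\|\le\eta\theta^k,\qquad \eta+|f|_2\le\eta\,161^k,\qquad |f|_1\le52\eta(1-2^{-k}).\tag{4}$$

*Derivative bounds.* Assume (4). Since $|f|_1\le\frac12$, we have $\frac12\le W_c'\le2$. Differentiating $\log W_c'$ gives $\|W_c''\|\le8|f|_2$. Hence $\|r'\|\le2$ and $\|r''\|\le\eta+8|f|_2$.

Let $\rho_c=r\circ W_c^{-1}$, with composition in $w$. By the chain rule,
$$\|\rho_c''\|\le4\|r''\|+8\|r'\|\,\|W_c''\|\le160(\eta+|f|_2).$$
Each $\rho_c$ is periodic in $w$, hence uniformly continuous. Choose a mesh from Lem. 2 at which each $\rho_c$ varies by at most $\eta\theta^{k+1}/4$ as $\xi$ ranges over a cell. Set $u_c=\mathcal E_c\rho_c/N$ and $\tilde f=f+u$. Then
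$$|u|_0\le\|r\|,\qquad |u|_2\le160\eta\,161^k,\qquad |u|_1\le2\eta\sqrt{160}\,(0.161)^{k/2}\le26\eta\,2^{-k}.$$
This gives the last two bounds in (4) at stage $k+1$.

*The residual.* Let $\Delta_c=\tilde W_c-W_c$. Suppressing the conditioning arguments,
$$\Delta_{c+1}-\Delta_c=u_c(W_c)+\tilde f_c(\tilde W_c)-\tilde f_c(W_c).$$
Thus $\max_c|\Delta_c|\le|u|_0+|\tilde f|_1\max_c|\Delta_c|$, which gives $\max_c|\Delta_c|\le2\|r\|$. Consequently
$$\Big|\Delta_N-\sum_cu_c(W_c)\Big|\le2|\tilde f|_1\|r\|\le\tfrac14\eta\theta^{k+1}.$$

If $\xi$ lies in a $c$-cell, then $u_c(W_c)$ is within $\eta\theta^{k+1}/(4N)$ of $r/N$. For each of the at most $m$ other colors, it is within $2\|r\|/N$. Since $2m/N=\theta/2$, the new residual satisfies
$$\|r-\Delta_N\|\le\big(\tfrac14+\tfrac14+\tfrac12\big)\eta\theta^{k+1}.$$
This completes the induction.

The functions $f_c$ and $f_c'$ converge uniformly, and $r\to0$. The limits $g_c=\mathrm{id}+f_c$ are regular gates. Extend them in $\mathbf b$ by projecting onto $B$. □

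*Proof of Prop. 1.* Choose $R$ and $B$ so that $K$ projects into $[-R,R]\times Q\times B$. Write $\mathsf t_s(w)=w+s$ and $J=[-R-1,R+1]$.

*Step 1: conjugation to a translation.* Put $S=2R+3$. Let $\chi$ be smooth and nondecreasing, equal to $0$ up to $R+1$ and to $1$ from $R+2$. Choose a constant $s_0$ with $\Psi(w-S)+s_0\ge w$ on $[R+1,R+2]\times Q\times B$. Define
$$\Gamma(w;\xi,\mathbf b)=(1-\chi(w))\,w+\chi(w)\big(\Psi(w-S;\xi,\mathbf b)+s_0\big).$$
The choice of $s_0$ gives $\Gamma'>0$, so $\Gamma$ is a diffeomorphism of $\mathbb R$ in $w$. For $w\in J$ we have $\Gamma(w)=w$ and $\Gamma(w+S)=\Psi(w)+s_0$. Therefore
$$\Psi=\mathsf t_{-s_0}\circ\Gamma\circ\mathsf t_S\circ\Gamma^{-1}\quad\text{on }J.\tag{5}$$

*Step 2: a signed partition of unity.* Apply Lem. 2 with $N=m+1$. Let $\alpha:\mathbb R\to[0,m]$ be continuous and equal to $c$ on the $c$-gaps. Put
$$\pi_c(\xi)=\frac{\prod_{i=1}^m(c-\alpha(\xi_i))}{\prod_{c'\ne c}(c-c')},\qquad c=0,\dots,m.$$
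The sum $\sum_c\pi_c$ is the $m$-th divided difference of a monic polynomial of degree $m$, so it equals $1$. Moreover, $|\pi_c|\le m^m$ at every mesh, and $\pi_c(\xi)=0$ unless $\xi$ lies in a $c$-cell.

*Step 3: approximation.* Let $\Gamma_c=(\mathcal E_c\Gamma)(\cdot;F_c(\xi),\mathbf b)$. Let $V$ be the composition of the maps
$$\Gamma_c\circ\mathsf t_{S\pi_c(\xi)}\circ\Gamma_c^{-1},\qquad c=0,\dots,m,$$
followed by $\mathsf t_{-s_0}$. If $\xi$ lies in no $c$-cell, the $c$-th factor is the identity. In every factor we may therefore replace $\Gamma_c$ by $\Gamma(\cdot;\xi^{(c)},\mathbf b)$, for some $\xi^{(c)}\in Q$ with $|\xi^{(c)}-\xi|_\infty\le N\delta$.

When all $\xi^{(c)}$ equal $\xi$, the composition telescopes to the right side of (5). The composition, its inverse, and their first two $w$-derivatives are continuous in $w$, $\mathbf b$, the $\xi^{(c)}$ and the $\pi_c$. All these arguments except $w$ lie in a compact set independent of $\delta$. Hence $V^{-1}\circ\Psi\to\mathrm{id}$ in $C^2(J)$ as $\delta\to0$, uniformly on $Q\times B$.

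*Step 4: correction.* Multiply $V^{-1}\circ\Psi-\mathrm{id}$ by a fixed smooth cutoff that equals $1$ on $[-R,R]$ and is supported in the interior of $J$. Extend the result periodically and call it $e$. For small $\delta$, Lem. 3 writes $\mathrm{id}+e$ as $4000m$ moves. On $[-R,R]$ we have $V\circ(\mathrm{id}+e)=\Psi$.

*Step 5: counting.* Each of $\Gamma_c$, $\Gamma_c^{-1}$ and $\mathsf t_{-s_0}$ is one move. The weight $\pi_c$ is a continuous function of only $2|\mathcal A|$ bounded numbers. For each $v\in\mathcal A$, these are $x^v$ and the product of $c-\alpha(\xi_i)$ over the lags assigned to $v$.

Apply Lem. 3 in these $2|\mathcal A|$ coordinates to $e=S\pi_c$. Its hypothesis holds because $e''=0$, and the resulting sums are signals. So $\mathsf t_{S\pi_c}$ takes $8000|\mathcal A|$ moves. The total is
$$(m+1)(8000|\mathcal A|+2)+4000m+1=O(d(d+n))$$
moves, and Lem. 1 gives (i).

For (ii), mollify each $g$, $\psi_v$ and $\beta_v$. Add a small positive multiple of the identity to $g$ and $\psi_v$, making them smooth gates. These approximations converge locally uniformly, as do the derivatives $\partial_wg$. The smoothed moves still restore all other registers exactly. The chain rule gives (ii). □

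### B.3 PROOF OF THM. 2

*Lower bound.* Choose $j\notin I$ with $|U_j|=n_I>(L-1)|D|$. Fix a stack and a treatment value $\mathbf a$. Let $\mathbf s\in\mathbb S^{n_I-1}$ be the values of the lags in $U_j$, and set the other lags to zero.

The registers in $D$ after layers $1,\dots,L-1$ depend only on $(\mathbf h,\mathbf a)$. They define a continuous map from $\mathbb S^{n_I-1}$ to a Euclidean space of dimension at most $n_I-1$. By the Borsuk–Ulam theorem, this map takes the same value at some pair $\pm\mathbf s$.

Let $\mathcal A_j$ consist of $j$ and its present $\mathcal G$-ancestors. No unpinned vertex of $\mathcal A_j$ has a $\mathcal G$-parent in $U_j$. By induction on layers, the registers of these vertices agree at $\pm\mathbf s$, for every $\mathbf x$ with $\mathbf x^I=\mathbf a$. The equations $T^v=Z^v$ for $v\in\mathcal A_j\setminus I$ determine $X^j$. The model therefore gives $X^j$ the same law at both histories.

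Now let all other variables be standard normal noise, and give $X^j$ the law
$$\mu_{\mathbf s}\propto\sum_{i=1}^{n_I}\sum_{\sigma=\pm1}e^{\beta\sigma s_i}\,\mathcal N(\sigma i\beta,1).$$
Composing its distribution function with $\Phi^{-1}$ gives a smooth gate. Some component has $\sigma s_i\ge n_I^{-1/2}$, so the components with $\sigma s_i\le0$ have total weight at most $2n_Ie^{-\beta/\sqrt{n_I}}$. Thus $\mu_{\mathbf s}$ and $\mu_{-\mathbf s}$ concentrate on disjoint sets of components, whose means are at least $\beta$ apart.

For large $\beta$, we get $\mathrm{TV}(\mu_{\mathbf s},\mu_{-\mathbf s})\ge1-2\varepsilon$ on the whole sphere. The triangle inequality gives an error of at least $1/2-\varepsilon$ at one of $\pm\mathbf s$.

*Upper bound.* Fix an SCM, $K$ and $\varepsilon$. Choose $R$ so that, throughout $K$, we have $|\mathbf a|_\infty\le R$ and $P_I$ gives mass at least $1-\varepsilon$ to $\Omega=[-R,R]^{d-|I|}$. The true density is a product as in (1). By uniform continuity there is $\delta>0$ with the following property. If the history argument of each factor is moved separately by at most $\delta$ in supremum norm, the product changes by at most $\varepsilon/\mathrm{vol}(\Omega)$ on $\Omega\times K$.

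*Step 1: rounding with noise.* Let $v$ be unpinned, and let $\mathbf h_v$ be its lagged $\mathcal G$-parents. Choose points $\mathbf b_1,\dots,\mathbf b_m$ and a smooth partition of unity $(\lambda_k)$ such that, on $K$, $\lambda_k(\mathbf h_v)>0$ implies $|\mathbf h_v-\mathbf b_k|_\infty\le\delta$. Put $\Lambda_k=\lambda_1+\dots+\lambda_k$.

Let $\chi$ be smooth and nondecreasing, equal to $0$ up to $-1$ and to $1$ from $1$. For $\gamma>0$ and $\theta\in(0,1)$, define
$$\kappa_v(\mathbf h_v,\theta)=1+\sum_{k<m}\chi\big((\theta-\Lambda_k(\mathbf h_v))/\gamma\big).$$
Say that rounding *succeeds* if $\theta$ is more than $\gamma$ from every threshold $\Lambda_k$. In that case $\kappa_v$ is the integer $k$ with $\Lambda_{k-1}<\theta<\Lambda_k$. Then $\lambda_k>0$, so $\mathbf b_k$ is within $\delta$ of $\mathbf h_v$.

Set $s(v)=v$ if $v\notin I$. Otherwise let $s(v)$ be an untreated present $\mathcal G$-ancestor of $v$, which exists because $v$ is unpinned. In decreasing order of unpinned $v$, apply
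$$E_v:\quad x^v\mapsto x^v+3R\,\kappa_v\big(\mathbf h_v,\Phi(x^{s(v)})\big).$$
This is a smooth gate even when $s(v)=v$, since $\kappa_v$ is bounded and nondecreasing in $\theta$. The intervals $[-R,R]+3Rk$ are disjoint. Hence there is a smooth decoder that sends $x+3Rk$ to $(x,\mathbf b_k)$ whenever $|x|\le R$ and $1\le k\le m$.

*Step 2: the mechanisms.* In decreasing order of $j\notin I$, replace the value $w$ of register $j$ by $\Psi^j(E_j^{-1}(w;\mathbf h_j);\hat{\mathbf y})$. The vector $\hat{\mathbf y}$ estimates the true parents as follows.

- Pinned parents, lagged $\mathcal G$-parents of $j$, and lags in $U_j$ are read directly.
- Unpinned present parents are decoded from their registers.
- Every remaining lag is a $\mathcal G$-parent of an unpinned ancestor of $j$, by the definition of $U_j$. It is decoded from that ancestor's register.

Call the resulting smooth triangular map $\tilde T$. It is a composition of at most $2d$ gates, each covered by Prop. 1 with $n\le n_I$.

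*Step 3: the error.* Let $p$ and $\tilde q$ be the interventional densities of the SCM and of $\tilde T$. At a point of $\Omega$ where every rounding succeeds, present parents are recovered exactly and lags to within $\delta$. There, $|p-\tilde q|\le\varepsilon/\mathrm{vol}(\Omega)$.

Each $s(v)$ is untreated, and $\Phi'$ is bounded below on $[-R,R]$. The subset of $\Omega$ where some rounding fails therefore has volume $O(\gamma)$, uniformly on $K$. Since $p$ is bounded on $\Omega\times K$,
$$\int_\Omega(p-\tilde q)_+\le\varepsilon+O(\gamma).$$
Choose $\gamma$ so that this is at most $2\varepsilon$.

Finally, replace each gate of $\tilde T$ by a smooth stack from Prop. 1(ii), accurate on a compact neighborhood of its inputs. The composite $T$ has depth $O(d^3(d+n_I))$. Diagonal derivatives of triangular maps multiply under composition. So $T$ and its diagonal derivatives approximate those of $\tilde T$ uniformly on $\Omega\times K$, and by (1) so does its density $q$. For sufficiently accurate replacements, throughout $K$,
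$$\mathrm{TV}(P_I,Q_I^T)=\int(p-q)_+\le P_I(\Omega^c)+\int_\Omega(p-q)_+\le4\varepsilon.\qquad\square$$

### B.4 PROOF OF THM. 3

Apply Prop. 1(i) to $\Psi^d,\Psi^{d-1},\dots,\Psi^1$ in that order, each on the compact set of inputs it receives. When $j$ is processed, its ancestors still hold their original values. This gives the stack.

For the converse, choose $j$ with $n$ omitted lagged parents, and let $I$ contain every other variable. All present ancestors of $j$ are pinned, so $n_I=n$, and $|D|\le d-1$. Take the SCM from the lower bound in Appendix B.3, with $\varepsilon=1/8$ and $\mathbf a=0$. A stack that agrees with it on a sufficiently large box has error below $1/4$ at every history in the unit ball. That lower bound then forces $(L-1)(d-1)\ge n$. □
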